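\documentclass[12pt]{article}

\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\Int}{INT}

\title{Sample Size Selection on Cones of Integrands:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the centered $L_q$-norm of a random variable is at most $K$ times
its centered $L_p$-norm, where $1\le p<q\le\infty$ and $K>1$ are known.
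Kunsch, Novak, and Rudolf showed how to compute its mean from i.i.d.\ samples
with absolute error $\eps$ and confidence $1-\delta>1/2$, and they bounded the
expected sample size in terms of the unknown scale of the input.
We give a short, self-contained proof of this bound for the same range of
parameters. The scale is estimated by the minimum of a few averages, and the
mean by Huber's estimator. One exponential inequality gives the confidence of
both steps, and the cost is controlled by comparing a minimum with a product.

Two supplements treat the original median-based algorithm and the lower bounds.
The latter are proved directly for general randomized algorithms, under the
original restrictions on the measure space, the accuracy, and the confidence.
\end{abstract}

\section{Introduction}

Our task is to approximate the mean $\E Y$ of a real random variable from
independent copies $Y_1,Y_2,\ldots$ of $Y$, or the integral
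\[
  \Int(f)=\int_G f\,\mathrm{d}\pi
\]
over a probability space $(G,\pi)$ from values of $f$. A method for the first
problem also solves the second one, via $Y=f(X)$ with $X\sim\pi$.
An algorithm $A$ is \emph{$(\eps,\delta)$-approximating} on a class of inputs if
\[
  \P\{|A(Y)-\E Y|\le\eps\}\ge1-\delta
\]
for each $Y$ in the class, and likewise for integrands. It may use the data to
decide when to stop. We write $\bar n(A,Y)$ for the expected number of samples.

Throughout, $1\le p<q\le\infty$ and $K>1$. The inputs come from the cones
\begin{align*}
  \Y_{p,q,K}&:=\{Y\in L_q : \|Y-\E Y\|_q\le K\,\|Y-\E Y\|_p\},\\
  \F_{p,q,K}&:=\{f\in L_q(\pi) : \|f-\Int(f)\|_q\le K\,\|f-\Int(f)\|_p\}.
\end{align*}
We use the abbreviations
\[
  r:=\min\{q,2\},\qquad
  s:=\frac{r}{r-1}=\max\Bigl\{1+\frac1{q-1},\,2\Bigr\},\qquad
  \kappa:=K^{pq/(q-p)},
\]
with $\kappa=K^p$ for $q=\infty$. We give new proofs of the two main results of
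Kunsch, Novak, and Rudolf~\cite{KNR}.
\begin{itemize}
\item For all $\eps>0$ and $\delta\in(0,1/2)$ there is an
  $(\eps,\delta)$-approximating algorithm $A$ on $\Y_{p,q,K}$ such that
  \begin{equation}\label{eq:main}
    \bar n(A,Y)\le C_q\,\kappa\,
      \biggl(1+\Bigl(\frac{\|Y-\E Y\|_1}{\eps}\Bigr)^{s}\biggr)\log\delta^{-1}
    \qquad\text{for all }Y\in\Y_{p,q,K},
  \end{equation}
  where $C_q$ depends only on $q$. This is their main theorem and our main
  subject, see Theorem~\ref{thm:main}.
\item If $G$ can be split into any number of sets of equal measure, then every
  $(\eps,\delta)$-approximating randomized algorithm on $\F_{p,q,K}$ has
  expected cost at least of order $\kappa\log\delta^{-1}$ for each input.
  On the inputs with centered $L_r$-norm at most $\sigma$, its worst case cost
  is at least $c_{q,K}(\sigma/\eps)^s\log\delta^{-1}$, provided that
  $\delta\le1/4$ and $\eps\le(1-1/K)\sigma/6$.
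  See Theorems~\ref{thm:fix} and~\ref{thm:wor}.
\end{itemize}

The proof of \eqref{eq:main} in \cite{KNR} starts from a
Marcinkiewicz--Zygmund inequality, obtained by Riesz--Thorin interpolation.
It then bounds the error of empirical central moments, applies the median trick
in each of two stages, and integrates the tail of a median to bound the cost.
All of these steps can be avoided, because the first stage need not estimate
$\rho=\|Y-\E Y\|_1$ accurately. Its output $R$ only has to exceed a fixed
fraction of $\rho$ with high probability and to have an $s$-th moment of order
$\rho^s$. A plain average of the nonnegative variables $|Y_{2i}-Y_{2i-1}|$ has
the first property. The minimum of $\ell=\lceil s\rceil$ independent averages
$R_1,\ldots,R_\ell$ also has the second, since
\[
  \E\min_j R_j^{\,\ell}\le\E(R_1\cdots R_\ell)=(\E R_1)^\ell .
\]
The inequality which gives the first property also proves that the second stage
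succeeds. The whole proof is contained in
Sections~\ref{sec:alg}--\ref{sec:cost} and uses only the inequalities of
H\"older, Jensen, Minkowski, and Markov.

Our algorithm differs from that of \cite{KNR}. Their Theorem~2.17 names a
specific method that attains \eqref{eq:main}, and we recover this form of the
statement in Section~\ref{sec:median}. Neither that section nor
Section~\ref{sec:LB} is needed for Theorem~\ref{thm:main}. We do not discuss the
unsolvability results of \cite{KNR}.

\subsubsection*{Historical remarks.}
Choosing the sample size from a pilot sample goes back to
Stein 1945~\cite{Stein}. Hickernell, Jiang, Liu, and Owen 2013~\cite{HJLO} gave
guarantees for this approach on $\Y_{2,4,K}$. The general cones, the reduction to
the first absolute moment (Lemma~\ref{lem:interpol}), and the order of the second
sample size are taken from \cite{KNR}, which is the closest earlier work.

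The estimator in our second stage is due to Huber 1964~\cite{Huber}, and its
analysis follows Catoni 2012~\cite{Catoni}. For moments of order below two,
inequalities of the form \eqref{eq:pointwise} and their use in a Chernoff bound
appear in Sun, Zhou, and Fan~\cite{SZF} and in Chen, Jin, Li, and
Xu~\cite{CJLX}. It is also well known that sums of nonnegative variables have
light lower tails, see Maurer~\cite{Maurer}, and the quantity $\E|Y_1-Y_2|$ is
Gini's mean difference. Recent confidence intervals for unknown scale, by
Hammouda, Minsker, and Ndaoud~\cite{HMN} and by Rubtsov~\cite{Rubtsov}, rest on
a median of block variances and on differences of pairs, respectively. They
concern a fixed sample size, so the expected cost is not at issue there.
Our contribution is to control this cost by a minimum of averages and to reduce
both stages to a single lemma.

For the lower bounds we use random inputs, as did Bakhvalov 1959~\cite{Bakh},
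and the likelihood ratio argument of Wald 1945~\cite{Wald}. The hard
distributions in Theorems~\ref{thm:fix} and~\ref{thm:wor}(a) are those
of~\cite{KNR}.

\subsubsection*{Outlook.}
We have not tried to optimize the constants. As in \cite{KNR}, the lower bounds
confirm the factor $\kappa$ in the first summand of \eqref{eq:main}, but not in
the second. The minimum of averages may be useful for other cones, whenever the
cost is a power of a scale parameter that can be estimated by averaging
nonnegative observations.

\section{A two-stage algorithm and its analysis}

In this section we fix $\eps>0$, $\delta\in(0,1)$, and $Y\in\Y_{p,q,K}$, and we
put
\[
  \mu:=\E Y,\qquad \rho:=\|Y-\mu\|_1,\qquad \tau:=\|Y-\mu\|_r .
\]

\subsection{The structure of the algorithm}\label{sec:alg}

Let $\psi(x):=\max\{-1,\min\{x,1\}\}$.

\begin{alg}\label{alg:A}
\emph{Parameters:}
\[
  w:=10^s\kappa,\qquad \ell:=\lceil s\rceil,\qquad
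  m:=\Bigl\lceil w\log\frac{\ell+2}{\delta}\Bigr\rceil .
\]
\begin{enumerate}
\item From $2\ell m$ samples, compute $\ell$ independent copies
  $R_1,\ldots,R_\ell$ of the average
  $\frac1m\sum_{i=1}^m|Y_{2i}-Y_{2i-1}|$. Put
  \[
    R:=\min\{R_1,\ldots,R_\ell\},\qquad t:=1+\lfloor(R/\eps)^s\rfloor .
  \]
\item Draw $tm$ new samples $Y'_1,\ldots,Y'_{tm}$ and return the smallest zero
  $A(Y)$ of
  \[
    S(\theta):=\sum_{i=1}^{tm}\psi\Bigl(\frac{2\,(Y'_i-\theta)}{\eps\,t\,w}\Bigr).
  \]
\end{enumerate}
\end{alg}

The function $S$ is continuous, piecewise linear, and nonincreasing, and it
passes from $tm$ to $-tm$. So its smallest zero exists and can be found by
sorting the breakpoints. It is measurable, because $A(Y)\le\theta$ if and only if
$S(\theta)\le0$.

\subsection{Two inequalities}

The cone condition enters only through the following lemma.

\begin{lem}\label{lem:interpol}
We have $\tau\le\kappa^{1/s}\rho$.
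\end{lem}

\begin{proof}
We may assume $\rho>0$. By H\"older's inequality,
$\varphi(u):=\log\|Y-\mu\|_{1/u}$ is convex on $[1/q,1]$. The slope of a chord of
a convex function does not decrease when its endpoints move to the right. Since
$1/q\le1/r$ and $1/p\le1$, we get
\[
  s\log\frac\tau\rho=\frac{\varphi(1/r)-\varphi(1)}{1-1/r}
  \le\frac{\varphi(1/q)-\varphi(1/p)}{1/p-1/q}
  \le\frac{\log K}{1/p-1/q}=\log\kappa .\qedhere
\]
\end{proof}

The next lemma, a version of Catoni's argument, will serve both stages.

\begin{lem}\label{lem:exp}
Let $a,v>0$, and let $X_1,\ldots,X_n$ be independent copies of a random variable
$X$ with $\E X\ge a$ and $\|X\|_r\le\frac a2\,v^{1/s}$. Then
\[
  \P\biggl\{\sum_{i=1}^n\psi\Bigl(\frac{2X_i}{av}\Bigr)\le0\biggr\}\le e^{-n/v}.
\]
\end{lem}

\begin{proof}
For all $x\in\R$,
\begin{equation}\label{eq:pointwise}
  e^{-\psi(x)}\le1-x+|x|^r .
\end{equation}
Indeed, on $[-1,1]$ we have $e^{-x}\le1-x+x^2$ and $x^2\le|x|^r$. On each of the
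two remaining half-lines the left side is constant, while the right side grows
with $|x|$.

The variable $U:=2X/(av)$ satisfies $\E U\ge2/v$ and
$\|U\|_r\le v^{1/s-1}=v^{-1/r}$. Hence
$\E e^{-\psi(U)}\le1-2/v+1/v\le e^{-1/v}$. By Markov's inequality and
independence, the probability in question is at most $(\E e^{-\psi(U)})^n$.
\end{proof}

\subsection{Estimating the scale}

\begin{lem}\label{lem:scale}
We have $\P\{R<\rho/2\}\le\ell\,e^{-m/w}$ and $\E R^s\le(2\rho)^s$.
\end{lem}

\begin{proof}
Both claims are trivial for $\rho=0$, so let $\rho>0$. For $D:=|Y_1-Y_2|$,
Jensen's inequality (given $Y_1$) yields $\E D\ge\rho$, and the triangle
inequality yields $\E D\le2\rho$ and $\|D\|_r\le2\tau$.

Put $a:=\rho/2$ and $X:=D-a$. Then $\E X\ge a$, and by
Lemma~\ref{lem:interpol},
\[
  \|X\|_r\le2\tau+\rho/2\le\tfrac52\,\kappa^{1/s}\rho=\tfrac a2\,w^{1/s}.
\]
The event $R_j<a$ says that $m$ independent copies $X_i$ of $X$ have a negative
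sum. Now $2X_i/(aw)\ge-2/w\ge-1$, and $\psi(x)\le x$ for $x\ge-1$. So on this
event $\sum_i\psi(2X_i/(aw))$ is negative too. Lemma~\ref{lem:exp} with $v=w$
gives $\P\{R_j<a\}\le e^{-m/w}$, and a union bound proves the first claim.

The second claim follows from $s\le\ell$ and independence:
\begin{equation}\label{eq:product}
  \|R\|_s^\ell\le\E R^\ell\le\E(R_1\cdots R_\ell)=(\E D)^\ell\le(2\rho)^\ell .
\end{equation}
This completes the proof.
\end{proof}

\subsection{Estimates on the error and the cost}\label{sec:cost}

\begin{thm}\label{thm:main}
Let $1\le p<q\le\infty$, $K>1$, $\eps>0$, and $\delta\in(0,1)$.
Algorithm~\ref{alg:A} is $(\eps,\delta)$-approximating on $\Y_{p,q,K}$, and for
every $Y\in\Y_{p,q,K}$,
\begin{equation}\label{eq:explicit}
  \bar n(A,Y)\le\Bigl\lceil10^s\kappa\log\frac{\ell+2}{\delta}\Bigr\rceil
  \biggl(2\ell+1+\Bigl(\frac{2\,\|Y-\E Y\|_1}{\eps}\Bigr)^s\biggr).
\end{equation}
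In particular, \eqref{eq:main} holds for $\delta<1/2$, with $C_q$ depending only
on $q$.
\end{thm}

\begin{proof}
Condition on an outcome of the first stage with $R\ge\rho/2$. Then $t\ge1$ is
fixed, $\rho\le2R\le2\eps\,t^{1/s}$, and the $Y'_i$ are independent copies
of~$Y$. Both variables $X=\eps\pm(Y-\mu)$ have mean $\eps$, and by
Lemma~\ref{lem:interpol},
\[
  \|X\|_r\le\eps+\kappa^{1/s}\rho\le3\eps\,(\kappa t)^{1/s}
  \le\tfrac\eps2\,(tw)^{1/s}.
\]
Apply Lemma~\ref{lem:exp} to them with $a=\eps$, $v=tw$, and $n=tm$. As $\psi$ is
odd, this shows that each of the events $S(\mu-\eps)\le0$ and $S(\mu+\eps)\ge0$
has conditional probability at most $e^{-m/w}$. If neither occurs, then all
zeros of $S$ lie between $\mu-\eps$ and $\mu+\eps$. Together with
Lemma~\ref{lem:scale} we obtain
\[
  \P\{|A(Y)-\mu|>\eps\}\le(\ell+2)\,e^{-m/w}\le\delta .
\]

The algorithm takes $m(2\ell+t)$ samples, and $\E t\le1+(2\rho/\eps)^s$ by
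Lemma~\ref{lem:scale}. This is \eqref{eq:explicit}. If $\delta<1/2$, then
$\ell+2\le2^\ell\le\delta^{-\ell}$, so $m\le2(\ell+1)\,w\log\delta^{-1}$.
Thus \eqref{eq:main} holds with $C_q=2(\ell+1)\,10^s\max\{2\ell+1,2^s\}$.
\end{proof}

For $q\ge2$ the first stage takes the smaller of two averages, and the bound
\eqref{eq:explicit} reads
$\lceil100\,\kappa\log(4/\delta)\rceil\,(5+4\rho^2/\eps^2)$.

\subsection{A supplement on the median-based method}\label{sec:median}

The product bound \eqref{eq:product} also shortens the analysis of the method in
\cite[Theorem~2.17]{KNR}, with unchanged parameters. In our notation that method
is as follows. Let $k$ and $k'$ be the smallest odd integers with
\[
  k,k'\ge2\log\delta^{-1}/\log\tfrac43\qquad\text{and}\qquad k\ge4(s-1),
\]
and let $m_1:=\lceil3\cdot48^{s-1}\kappa\rceil$. Write $\bar Y_n$ for the mean of
$Y_1,\ldots,Y_n$. First compute the median $\widehat R$ of $k$ independent copies
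of $V:=\frac1{m_1}\sum_{i=1}^{m_1}|Y_i-\bar Y_{m_1}|$. Then return the median of
$k'$ means, each formed from
$m_2:=\max\{1,\lceil16^{s-1}\kappa\,(\widehat R/\eps)^s\rceil\}$ new samples.

\begin{prop}
For $\eps>0$ and $\delta\in(0,1/2)$, this method is
$(\eps,\delta)$-approximating on $\Y_{p,q,K}$ and satisfies \eqref{eq:main}.
\end{prop}

\begin{proof}
\emph{Cost.} Put $j:=(k+1)/2$, so that $j\ge2(s-1)\ge s$. The median of $k$
numbers is the minimum of the $j$ largest ones. Since $\E V\le2\rho$, arguing as
in \eqref{eq:product} and summing over all subsets of size $j$ gives
$\E\widehat R^{\,j}\le\binom kj(2\rho)^j\le(8\rho)^j$. So the expected cost is at
most $km_1+k'(1+16^{s-1}\kappa\,(8\rho/\eps)^s)$, which implies \eqref{eq:main}.

\emph{Error.} We may assume $\rho>0$. We follow \cite{KNR}, but replace operator
interpolation by the classical induction for inequalities of
von Bahr--Esseen type~\cite{vBE}. By concavity of $x^{r-1}$ on $[0,\infty)$, the
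function $g(x):=\operatorname{sgn}(x)|x|^{r-1}$ satisfies
$|g(x+u)-g(x)|\le2^{2-r}|u|^{r-1}$. Integration over $u$ from $0$ to $y$ gives
$|x+y|^r\le|x|^r+r\,g(x)\,y+2^{2-r}|y|^r$. By induction on the number of summands,
the mean of $n$ independent copies of a centered $Z\in L_r$ therefore satisfies
\begin{equation}\label{eq:vBE}
  \E|\bar Z_n|^r\le2^{2-r}n^{1-r}\,\|Z\|_r^r .
\end{equation}
With $Z_i:=|Y_i-\mu|-\rho$ we have
$|V-\rho|\le|\bar Z_{m_1}|+|\bar Y_{m_1}-\mu|$ and $\|Z_i\|_r\le2\tau$.
Markov's inequality, \eqref{eq:vBE}, Lemma~\ref{lem:interpol}, and the identity
$(r-1)(s-1)=1$ give
\[
  \P\{V<\rho/2\}\le2^{2-r}m_1^{1-r}(6\tau/\rho)^r\le\tfrac14 .
\]
Given a first stage with $\widehat R\ge\rho/2$, each mean of the second stage has
error above $\eps$ with probability at most
$2^{2-r}m_2^{1-r}(\tau/\eps)^r\le\frac14$. Finally, among $k$ independent events
of probability at most $\frac14$, a majority occurs with probability at most
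$2^{k-1}(3/16)^{k/2}\le\delta/2$. The same holds for $k'$, so each stage fails
with probability at most $\delta/2$.
\end{proof}

\section{Lower bounds}\label{sec:LB}

\subsection{Algorithms and random inputs}

We use the model of \cite[Definition~3.1]{KNR}. For each value $\omega$ of its
random seed, a \emph{randomized algorithm} $Q$ chooses nodes one at a time,
decides whether to stop, and produces an output. All of these are measurable
functions of $\omega$ and the function values seen so far. It stops almost surely
on each input from its class, and it may run forever on other inputs. We write
$n(\omega,f)$ for the number of nodes and $\bar n(Q,f)$ for its expectation.

As in \cite{KNR}, we assume throughout this section that for every $N$ the domain
$G$ has a partition into $N$ measurable \emph{cells} of measure $1/N$. This holds
for $[0,1]$ with Lebesgue measure, where every distribution on $\R$ is the law of
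some function. Hence the bounds below also apply to algorithms that compute
$\E Y$ from i.i.d.\ samples.

In \cite{KNR} the bounds are first proved for i.i.d.\ samples and then
transferred by comparing sampling with and without replacement. We avoid the
transfer by choosing the values on the cells independently. The resulting
function may leave the input class, but this is unlikely for large $N$.

\subsection{The fixed cost}

\begin{thm}\label{thm:fix}
Let $\eps>0$ and $\delta\in(0,1)$, and let $Q$ be $(\eps,\delta)$-approximating
on $\F_{p,q,K}$. Then
\[
  \bar n(Q,f)\ge\frac{\kappa}{2\log2}\,\log\delta^{-1}
  \qquad\text{for every }f\in\F_{p,q,K}.
\]
\end{thm}

\begin{proof}
Put $a:=\min\{1/\kappa,1/2\}$. A Bernoulli variable $\xi$ with mean $a$ satisfies
the cone condition strictly. For $a=1/2$ this is clear, since $|\xi-a|$ is
constant. Otherwise $Z:=\xi-a$ has $\|Z\|_\infty=1-a<a^{-1/p}\|Z\|_p$, and so
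\[
  \|Z\|_q\le\|Z\|_p^{p/q}\,\|Z\|_\infty^{1-p/q}
  <a^{1/q-1/p}\,\|Z\|_p=K\,\|Z\|_p .
\]

Select each of the $N$ cells with probability $a$, independently of the others
and of~$\omega$, and let $B$ be the union of the selected cells. Call $B$
\emph{good} if $\ind_B$ satisfies the cone condition strictly, which forces
$\pi(B)>0$. By the law of large numbers, $\P\{B\text{ good}\}\to1$ as
$N\to\infty$.

Fix $N$. There are finitely many good sets, so for all large $c$ the triangle
inequality gives $f+c\ind_B\in\F_{p,q,K}$ for all of them. Let $H$ be the event
that no node used by $Q$ on $f$ lies in $B$. On $H$ we have $Q(f+c\ind_B)=Q(f)$.
Therefore, for large $c$,
\[
  \delta\ge\P\{H,\ B\text{ good},\ |Q(f)-\Int(f)-c\,\pi(B)|>\eps\}
  \xrightarrow[c\to\infty]{}\P\{H,\ B\text{ good}\}.
\]
From $1-a\ge4^{-a}$ on $[0,1/2]$ and Jensen's inequality we get
\[
  \P(H)\ge\E(1-a)^{n(\cdot,f)}\ge4^{-a\,\bar n(Q,f)} .
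\]
Letting $N\to\infty$ yields $\delta\ge4^{-a\,\bar n(Q,f)}$, and $a\le1/\kappa$
gives the claim.
\end{proof}

\subsection{The worst case cost for bounded central norm}

For $\sigma>0$ put
\[
  \F^\sigma:=\{f\in\F_{p,q,K}:\|f-\Int(f)\|_r\le\sigma\},\qquad
  \bar n^{\mathrm{wor}}(Q):=\sup_{f\in\F^\sigma}\bar n(Q,f).
\]
Both inequalities defining $\F^\sigma$ depend only on the law of $f$. We call a
finitely supported distribution \emph{admissible} if it satisfies both strictly.
The following lemma is Wald's bound, proved here for general randomized
algorithms.

\begin{lem}\label{lem:wald}
Let $P_1,P_2$ be admissible distributions with $P_1\ll P_2$ whose means differ by
more than $2\eps$, and let $d:=\sum_yP_1(y)\log(P_1(y)/P_2(y))$.
If $0<\delta\le1/4$ and $Q$ is $(\eps,\delta)$-approximating on $\F^\sigma$, then
\[
  \bar n^{\mathrm{wor}}(Q)\ge\frac1{2d}\log\frac3{4\delta}.
\]
\end{lem}

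\begin{proof}
Run $Q$ on the step function $f_\xi$ with values $\xi_1,\ldots,\xi_N$ on the
cells. Under $\P_i$, $i=1,2$, these values are i.i.d.\ with law $P_i$ and
independent of $\omega$. By Hoeffding's inequality~\cite{Hoeffding}, the relative
frequency of a value $y$ deviates from $P_i(y)$ by more than $\gamma$ with
probability at most $2e^{-2N\gamma^2}$. Take $\gamma$ small and fixed. Then,
outside an event of $\P_i$-probability $o(1/N)$, we have $f_\xi\in\F^\sigma$, and
every number within $\eps$ of $\Int(f_\xi)$ is closer to the mean of $P_i$ than
to the other mean.

Let $H$ be the event that $Q$ stops with an output closer to the mean of $P_1$,
and let $T\subset\{1,\ldots,N\}$ index the cells it visits. As $N\to\infty$,
\[
  \P_1(H)\ge1-\delta-o(1),\quad \P_2(H)\le\delta+o(1),\quad
  \E_1|T|\le\bar n^{\mathrm{wor}}(Q)+o(1).
\]
Put $\Lambda:=\prod_{j\in T}P_2(\xi_j)/P_1(\xi_j)$. Whether cell $j$ is visited
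does not depend on $\xi_j$, so $\E_1\log\Lambda=-d\,\E_1|T|$.
Let $u:=(1-\delta)/\delta$, and let $W:=u$ on $H$ and $W:=1/u$ elsewhere.
For fixed $\omega$, the record $(T,(\xi_j)_{j\in T})$ determines $W$, and each
possible record has $\P_i$-probability $\prod_{j\in T}P_i(\xi_j)$. Hence
\[
  \E_1(\Lambda W)\le\E_2W\le\delta u+(1-\delta)/u+o(1)=1+o(1).
\]
By Jensen's inequality $\E_1\log(\Lambda W)\le o(1)$, and thus
\[
  d\,\E_1|T|\ge\E_1\log W-o(1)\ge(1-2\delta)\log u-o(1).
\]
Let $N\to\infty$ and use $\delta\le1/4$.
\end{proof}

\begin{thm}\label{thm:wor}
Let $\sigma>0$ and $0<\delta\le1/4$, and let $Q$ be
$(\eps,\delta)$-approximating on~$\F^\sigma$.
\begin{enumerate}
\item[(a)] If $q\ge2$ and $0<\eps\le\min\{\frac{K-1}{K+1},\frac12\}\,\sigma$, then
  \[
    \bar n^{\mathrm{wor}}(Q)\ge\frac1{4\log3}\Bigl(\frac\sigma\eps\Bigr)^2
    \log\frac3{4\delta}.
  \]
\item[(b)] If $q\le2$ and $0<\eps\le\frac16(1-1/K)\,\sigma$, then
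  \[
    \bar n^{\mathrm{wor}}(Q)\ge\frac1{4\log2}
    \Bigl(\frac{(1-1/K)\,\sigma}{4\eps}\Bigr)^{s}\log\frac3{4\delta}.
  \]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $\eps/\sigma<\alpha<1-1/K$, and let $P_1,P_2$ be the distributions on
$\{\pm\sigma\}$ with means $\pm\alpha\sigma$. Their centered norms in $L_1$,
$L_2$, and $L_\infty$ are $(1-\alpha^2)\sigma$, $\sqrt{1-\alpha^2}\,\sigma$, and
$(1+\alpha)\sigma$. Since $1/(1-\alpha)<K$, both are admissible.
Apply Lemma~\ref{lem:wald} with $d=\alpha\log\frac{1+\alpha}{1-\alpha}$ and let
$\alpha\downarrow\eps/\sigma$. The claim follows because
$\log\frac{1+\alpha}{1-\alpha}\le2\alpha\log3$ on $[0,1/2]$, by convexity.

(b) Put $\beta:=(1-1/K)\sigma$ and $a_0:=(4\eps/\beta)^s\le4/9$, and take
$a_0<a<1/2$. Let $Y$ be uniform on $\{\pm\sigma/K\}$, let $\xi$ be an independent
Bernoulli variable with mean $a$, and put $Y':=Y+\frac12\beta a^{-1/q}\xi$.
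The law $P_1$ of $Y$ is admissible. So is the law $P_2$ of $Y'$, because
$\|\xi-a\|_q\le a^{1/q}+a<2a^{1/q}$ and Jensen's inequality (given $Y$) yield
\[
  \|Y'-\E Y'\|_q<\sigma/K+\beta=\sigma=K\,\|Y\|_p\le K\,\|Y'-\E Y'\|_p .
\]
The means differ by $\frac12\beta a^{1/s}>2\eps$. Moreover $P_2\ge(1-a)P_1$, so
$d\le-\log(1-a)\le2a\log2$. Apply Lemma~\ref{lem:wald} and let $a\downarrow a_0$.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{vBE}
\textsc{B.~von Bahr, C.-G.~Esseen.}
Inequalities for the $r$th absolute moment of a sum of random variables,
$1\le r\le2$.
\emph{Ann.\ Math.\ Statist.}, 36:299--303, 1965.

\bibitem{Bakh}
\textsc{N.S.~Bakhvalov.}
On the approximate calculation of multiple integrals (in Russian, 1959).
English translation: \emph{J.\ Complexity}, 31:502--516, 2015.

\bibitem{Catoni}
\textsc{O.~Catoni.}
Challenging the empirical mean and empirical variance: a deviation study.
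\emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 48:1148--1185, 2012.

\bibitem{CJLX}
\textsc{P.~Chen, X.~Jin, X.~Li, L.~Xu.}
A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption
with $\alpha\in(1,2)$.
arXiv:2010.05008, 2020.

\bibitem{HMN}
\textsc{I.~Hammouda, S.~Minsker, M.~Ndaoud.}
Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the
limits of inference.
arXiv:2610.15799, 2026.

\bibitem{HJLO}
\textsc{F.J.~Hickernell, L.~Jiang, Y.~Liu, A.B.~Owen.}
Guaranteed conservative fixed width confidence intervals via Monte Carlo
sampling.
In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2012}, Springer, 2013.

\bibitem{Hoeffding}
\textsc{W.~Hoeffding.}
Probability inequalities for sums of bounded random variables.
\emph{J.\ Amer.\ Statist.\ Assoc.}, 58:13--30, 1963.

\bibitem{Huber}
\textsc{P.J.~Huber.}
Robust estimation of a location parameter.
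\emph{Ann.\ Math.\ Statist.}, 35:73--101, 1964.

\bibitem{KNR}
\textsc{R.J.~Kunsch, E.~Novak, D.~Rudolf.}
Solvable integration problems and optimal sample size selection.
\emph{J.\ Complexity}, 53:40--67, 2019.
Statement numbers refer to arXiv:1805.08637.

\bibitem{Maurer}
\textsc{A.~Maurer.}
A bound on the deviation probability for sums of non-negative random variables.
\emph{J.\ Inequal.\ Pure Appl.\ Math.}, 4(1), Article~15, 2003.

\bibitem{Rubtsov}
\textsc{B.~Rubtsov.}
Finite-sample bounds for mean estimation with an estimated scale.
arXiv:2612.09049, 2026.

\bibitem{Stein}
\textsc{C.~Stein.}
A two-sample test for a linear hypothesis whose power is independent of the
variance.
\emph{Ann.\ Math.\ Statist.}, 16:243--258, 1945.

\bibitem{SZF}
\textsc{Q.~Sun, W.-X.~Zhou, J.~Fan.}
Adaptive Huber regression.
\emph{J.\ Amer.\ Statist.\ Assoc.}, 115:254--265, 2020.

\bibitem{Wald}
\textsc{A.~Wald.}
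Sequential tests of statistical hypotheses.
\emph{Ann.\ Math.\ Statist.}, 16:117--186, 1945.

\end{thebibliography}
\end{document}
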